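# Convex Neighborhoods of Dimension-Free Mass Reveal Every Important Feature of a Lipschitz Model with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Local importance methods such as ℓ-MCR rest on the hope that a feature which linear models miss globally becomes visible on a suitable neighborhood. In high dimension it is unclear whether such a neighborhood can have a regular shape and still hold a noticeable share of the data. We show that it can, for independent standard Gaussian features, a 1-Lipschitz regression function and squared loss. If a feature has permutation importance at least α, there is a convex neighborhood, of mass bounded below in terms of α alone, on which every near-optimal linear model relies on it. No fixed family of neighborhoods of polynomial VC dimension has this property. The result follows from a new approximation theorem: in Gaussian $L^2$, every 1-Lipschitz function is close to a difference of two convex functions whose Lipschitz constants depend only on the accuracy. Its proof uses a dimension-free Poincaré inequality for the distance to convexity. These are existence results, and we give neither an algorithm nor explicit bounds on the mass.

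## 1 INTRODUCTION

A feature may raise the outcome in one subpopulation and lower it in another. A linear model fitted to everyone then assigns it no importance, which is a form of *aggregation bias*. Tohidian et al. (2026) address this with ℓ-MCR. They restrict the data to a ball and report how much the well-performing linear models on that ball rely on each feature. They leave open how neighborhoods should be defined in high dimension, where small balls contain no data.

Behind this problem lies a question of completeness: *does every important feature show up on some reasonable neighborhood?* Two requirements compete. The neighborhood needs enough mass for a sample to reach it. Its shape must also be restricted, since an arbitrary set can simply copy a level set of the outcome. Norm balls, boxes and the leaves of oblique trees are all convex, so convexity is the natural restriction to study.

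We answer the question for independent standard Gaussian features, a 1-Lipschitz regression function and squared loss. Our contributions are the following.

- **Convex neighborhoods are complete.** Every important feature is relied on by all near-optimal linear models on some convex neighborhood. The bounds on mass and reliance do not depend on the dimension (Theorem 2).
- **Removing one convex set gives pointwise explanations.** Suppose the regression function is also smooth in the feature of interest. Then most points lie in a difference of two convex sets, of dimension-free mass, on which near-optimal linear models are accurate and recover the partial derivative at the point (Theorem 3).
- **Simple shapes are incomplete.** Every family of polynomial VC dimension misses an important feature of some Lipschitz model, even if inverse-polynomial mass and tolerance are allowed (Theorem 4).
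- **Convex functions approximate Lipschitz functions at dimension-free cost.** We bound the Gaussian distance to convexity by the negative part of the Hessian (Theorem 5). We then approximate every Lipschitz function by a difference of convex functions with dimension-free Lipschitz constants (Theorem 6).

## 2 RELATED WORKS

**Rashomon Sets and Local Explanations.** Model Class Reliance (Fisher et al., 2019) measures importance over all well-performing models, and Tohidian et al. (2026) localize it. Other regional methods use boxes or tree partitions (Ribeiro et al., 2018; Laberge et al., 2024). Bhattacharjee and von Luxburg (2024) give a high-dimensional example in which accurate local linear explanations have exponentially small mass. Günther et al. (2025) show that several explanation methods are informative only for restricted function classes. We ask instead which shapes can expose an important feature.

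**Convex Approximation.** Lipschitz functions on a Hilbert space are approximable by differences of convex functions (Lasry and Lions, 1986; Cepedello Boiso, 1998). The classical construction adds a multiple of $|x|^2$, whose gradient has size $\sqrt d$ on Gaussian data. Mossel and Neeman (2018) show that noise-stable sets need not correlate with a halfspace, although they do after a random restriction. Corollary 7 gives correlation with a convex set without any restriction. Hua et al. (2026) study Talagrand's different dimension-free problem of finding convex subsets of Minkowski sums. To our knowledge, Theorems 5 and 6 are new.

**Directed Inequalities and Transport.** Directed Poincaré inequalities are known for monotonicity (Khot et al., 2018; Ferreira Pinto, 2024). Theorem 5 is a counterpart for convexity. Its proof was suggested by the relation between convex test functions and Abreu's equation (Donaldson, 2002). We use a variational problem modeled on Santambrogio (2016), a Sobolev estimate of Kolesnikov (2013), and Jacobians of transport maps as in Fathi (2019).

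## 3 BACKGROUND

Let $\gamma$ be the standard Gaussian measure in any dimension, and let $\|\cdot\|$ be the $L^2$ norm. Vectors carry the Euclidean norm and matrices the Frobenius norm. The *mass* of a set is its Gaussian measure.

**Assumption 1.** *$X\sim N(0,I_d)$ and $Y=f(X)+\xi$, where $f$ is 1-Lipschitz. The noise $\xi$ is independent of $X$, with mean zero and variance $\sigma^2\in(0,1]$.*

Let $X^{(j)}$ be $X$ with coordinate $j$ replaced by an independent copy. The permutation importance of feature $j$ for the true model is
$$\Delta_j=\mathbb E\,(f(X)-f(X^{(j)}))^2 .$$

### 3.1 Local Rashomon Set and Model Class Reliance

Fix a set $N$ of positive mass and condition on $X\in N$. For a linear model $g$ with intercept, let $e_{\rm orig}(g)$ be its expected squared loss. Let $e_{\rm switch}(g)$ be its loss when feature $j$ is taken from an independent draw of the conditioned data. Write $e^*(N)=\min_g e_{\rm orig}(g)$. For $\varepsilon\ge e^*(N)$, define
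$$\mathcal R(\varepsilon,N)=\{g:e_{\rm orig}(g)\le\varepsilon\},\qquad MR_j(g)=\frac{e_{\rm switch}(g)}{e_{\rm orig}(g)} .$$
The local model class reliance is the range of $MR_j$ over $\mathcal R(\varepsilon,N)$. A range lying above 1 means that all these models rely on the feature. ℓ-MCR evaluates this range on a particular ball. We keep the range and change the neighborhood.

## 4 MODEL RELIANCE ON CONVEX NEIGHBORHOODS

All proofs are given in Section 7.

### 4.1 Defining the Neighborhood

**Definition 1.** A *$j$-neighborhood* is a set $N=\{x:x_j\in I,\ x_{-j}\in N_0\}$ of positive mass, where $I$ is an interval. We write $N=I\times N_0$.

On such a set $X_j$ stays independent of the other features, so switching it never leaves the neighborhood.

**Lemma 1.** *On a $j$-neighborhood, let $v=\operatorname{Var}(X_j\mid N)$ and $\beta=\operatorname{Cov}(Y,X_j\mid N)/v$. If a linear model $g$ has coefficient $b$ on feature $j$, then*
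$$e_{\rm orig}(g)\ge e^*(N)+(b-\beta)^2v,\qquad e_{\rm switch}(g)-e_{\rm orig}(g)=2b\beta v .$$

If $\Delta_j=0$, then $\beta=0$ and every linear model has $MR_j=1$. No choice of $j$-neighborhood can therefore make an irrelevant feature look important.

### 4.2 Completeness

**Theorem 2.** *For every $\alpha>0$ there is $\delta>0$, depending only on $\alpha$, with the following property. Under Assumption 1, if $\Delta_j\ge\alpha$, then some convex $j$-neighborhood $N$ has $\gamma(N)\ge\delta$ and*
$$MR_j(g)\ge1+\delta\qquad\text{for all }g\in\mathcal R(e^*(N)+\delta,\,N).$$

This neighborhood is not tied to a given point, and its optimal loss need not be small. A slightly larger class of shapes achieves both.

**Theorem 3.** *For every $\alpha\in(0,1)$ there is $\delta>0$, depending only on $\alpha$, with the following property. Suppose Assumption 1 holds and $\partial_jf$ exists and is 1-Lipschitz in $x_j$. Then every $c$ outside a set of mass at most $\alpha$ lies in a $j$-neighborhood $N=I\times(K\setminus K')$, with $K,K'$ convex and $\gamma(N)\ge\delta$, such that:*

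1. *the tangent model $f(c)+\partial_jf(c)(x_j-c_j)$ has loss at most $\sigma^2+\alpha$ on $N$;*
2. *every model in $\mathcal R(e^*(N)+\delta,N)$ has its $j$th coefficient within $\alpha$ of $\partial_jf(c)$.*

### 4.3 Incompleteness of Simple Shapes

**Theorem 4.** *For every integer $s\ge1$ there are $\alpha>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $\mathcal A$ be a family of Borel subsets of $\mathbb R^d$ of VC dimension at most $d^s$. There is a 1-Lipschitz $f$ with $\Delta_1\ge\alpha$ such that, under Assumption 1, the zero model belongs to $\mathcal R(e^*(N)+d^{-s},N)$ for every $N\in\mathcal A$ with $\gamma(N)\ge d^{-s}$.*

On these neighborhoods the reliance range of every feature contains 1. The theorem covers Euclidean balls, boxes, ellipsoids and polytopes with polynomially many facets.

### 4.4 Convex Approximation

Let $\mathcal C$ be the closed cone of convex functions in $L^2(\gamma)$, and let $W^{2,2}$ be the Gaussian Sobolev space. Write $\langle A,B\rangle=\mathbb E\operatorname{tr}(A^\top B)$.

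**Theorem 5.** *Suppose $u\in L^2(\gamma)$ satisfies $\langle u,h\rangle\ge0$ for all $h\in\mathcal C$. Then there is a field $S$ of positive semidefinite matrices with*
$$\|S\|\le\|u\|,\qquad\langle u,g\rangle=\langle S,\nabla^2g\rangle\quad\text{for all }g\in W^{2,2}. \tag{1}$$
*Consequently, with $(\cdot)_-$ the negative part of a symmetric matrix, every $F\in W^{2,2}$ satisfies*
$$\min_{h\in\mathcal C}\|F-h\|\le\|(\nabla^2F)_-\| . \tag{2}$$

**Theorem 6.** *For every $\eta>0$ there is $L=L(\eta)$ such that, in every dimension, every 1-Lipschitz $f$ admits convex $L$-Lipschitz functions $g,h$ with*
$$\|f-(g-h)\|\le\eta .$$
*The same holds for polynomials $f$ of degree at most $k$ with $\|f\|\le1$, with $L=L(k,\eta)$.*

Let $\phi_{\le k}$ denote the projection of $\phi$ onto polynomials of degree at most $k$.

**Corollary 7.** *For every $k$ and $\eta>0$ there is $\delta>0$ with the following property. In every dimension, if $\|\phi\|\le1$ and $\|\phi_{\le k}\|\ge\eta$, then $|\mathbb E\,\phi\mathbf 1_K|\ge\delta$ for some convex set $K$.*

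## 5 EXAMPLES

### 5.1 Illustrative Example

Let $x=(x_1,u,v)$ with $u,v\in\mathbb R^n$, and let $f=\sin(x_1)\sin(u\cdot v/\sqrt n)$. Its gradient is bounded on the region $|u|,|v|\le2\sqrt n$, which holds almost all the data. By symmetry, the global coefficient of $x_1$ is zero. However,
$$\frac{u\cdot v}{\sqrt n}=\frac{|u+v|^2-2n}{4\sqrt n}-\frac{|u-v|^2-2n}{4\sqrt n} .$$
The two fractions on the right are convex, independent and asymptotically $N(0,\tfrac12)$. On the convex set $\{|u+v|^2\le2n\}$, whose mass tends to $1/2$, the coefficient of $x_1$ therefore tends to a negative constant. Theorem 6 supplies an approximate decomposition of this kind for interactions of every order.

### 5.2 Why Theorem 3 Removes a Set

Let $r=|x_{-1}|-\sqrt{d-1}$ and $f=\frac12\sin(x_1)\min\{(r-3)_+,1\}$. Let $K\subset\mathbb R^{d-1}$ be convex with mass at least $\delta$. The conditioned measure has Poincaré constant at most 1, and its mean has squared length at most $1/\delta$. For large $d$ this gives $\mathbb E[r\mid K]\le1$ and $\operatorname{Var}(r\mid K)\le1$.

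Hence $\mathbb P(r\ge3\mid K)\le1/4$, and $|\beta|\le1/8$ on every $I\times K$. Yet $\partial_1f\ge1/4$ on $\{|x_1|\le1,\ r\ge4\}$, whose mass stays bounded away from zero. So Theorem 3 fails if $K'$ must be empty.

## 6 LIMITATIONS AND CONCLUSION

For Lipschitz models with independent Gaussian features, convex neighborhoods undo aggregation bias at a cost in mass that does not grow with the dimension. Once the neighborhood of Theorem 2 is specified, the sample size needed to confirm that $\beta\ne0$ is also independent of the dimension.

Our neighborhoods depend on $f$, and we do not show how to find them from data. By Theorem 4, they cannot all come from a family of polynomial VC dimension. The constants in Theorems 2, 3 and 6 are not explicit. Other feature distributions and other losses remain open.

## References

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

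R. Bhattacharjee and U. von Luxburg. Auditing local explanations is hard. *NeurIPS*, 2024.

M. Cepedello Boiso. Approximation of Lipschitz functions by Δ-convex functions in Banach spaces. *Israel J. Math.*, 106, 1998.

S. K. Donaldson. Scalar curvature and stability of toric varieties. *J. Differential Geom.*, 62, 2002.

M. Fathi. Stein kernels and moment maps. *Ann. Probab.*, 47, 2019.

R. Ferreira Pinto Jr. Directed isoperimetry and monotonicity testing: A dynamical approach. *FOCS*, 2024.

A. Fisher, C. Rudin, and F. Dominici. All models are wrong, but many are useful. *JMLR*, 20, 2019.

E. Günther, B. Szabados, R. Bhattacharjee, S. Bordt, and U. von Luxburg. When are local post-hoc explanations informative? arXiv:2508.11441, 2025.

U. Haagerup and G. Pisier. Bounded linear operators between C\*-algebras. *Duke Math. J.*, 71, 1993.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 69, 1995.

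D. M. Hua, A. Song, and S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.

S. Khot, D. Minzer, and M. Safra. On monotonicity testing and Boolean isoperimetric-type theorems. *SIAM J. Comput.*, 47, 2018.

A. V. Kolesnikov. On Sobolev regularity of mass transport and transportation inequalities. *Theory Probab. Appl.*, 57, 2013.

G. Laberge, Y. Pequignot, M. Marchand, and F. Khomh. Tackling the XAI disagreement problem with regional explanations. *AISTATS*, 2024.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

F. Lust-Piquard. Inégalités de Khintchine dans $C_p$. *C. R. Acad. Sci. Paris*, 303, 1986.

E. Mossel and J. Neeman. Noise stability and correlation with half spaces. *Electron. J. Probab.*, 23, 2018.

G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

M. T. Ribeiro, S. Singh, and C. Guestrin. Anchors: High-precision model-agnostic explanations. *AAAI*, 2018.

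F. Santambrogio. Dealing with moment measures via entropy and optimal transport. *J. Funct. Anal.*, 271, 2016.

F. Tohidian, D. Hill, A. Masoomi, P. J. Castaldi, and J. Dy. Feature importance via sets of locally performant linear models. *AISTATS*, 2026.

## 7 PROOF OF THEOREMS

Sections 7.2 and 7.3 use Theorem 6 and Corollary 7, which are proved independently in Sections 7.5–7.7.

*Chaos $a$* is the span of the Hermite polynomials of degree $a$. The operator $P_\rho F(x)=\int F(\rho x+\sqrt{1-\rho^2}\,w)\,d\gamma(w)$ multiplies chaos $a$ by $\rho^a$. A 1-Lipschitz $\phi$ satisfies
$$\|\phi-\phi_{\le k}\|^2\le1/(k+1). \tag{3}$$
We also use the standard fact that $\gamma$ conditioned on a convex set has Poincaré constant at most 1.

### 7.1 Proof of Lemma 1

On $N$, the centered variable $X_j$ is orthogonal to constants and to the other features. Thus $\beta$ is the least squares coefficient, and the inequality follows from Pythagoras' theorem. Expanding the two squared losses gives
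$$e_{\rm switch}-e_{\rm orig}=2b\operatorname{Cov}\big(Y-g(X)+bX_j,\ X_j\mid N\big)=2b\beta v.\qquad\square$$

### 7.2 Proof of Theorem 2

Consider the 1-Lipschitz functions $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$ and $\operatorname{Var}\psi(X_j)\ge\alpha/4$. They form a compact set under locally uniform convergence. Each has $\operatorname{Cov}(\psi(X_j),X_j\mid X_j\in I)\ne0$ for a short interval $I$ around a point where $\psi'\ne0$. By compactness there are a finite family $\mathcal I$ of intervals and $c_0>0$, depending only on $\alpha$, such that each $\psi$ has absolute covariance at least $c_0$ on some $I\in\mathcal I$.

The variable $\operatorname{Var}(f\mid X_{-j})$ is at most 1 and has mean $\Delta_j/2$. It is therefore at least $\alpha/4$ with probability at least $\alpha/4$. So for some $I\in\mathcal I$, the function
$$\phi(x_{-j})=\operatorname{Cov}\big(f(X_j,x_{-j}),X_j\mid X_j\in I\big)$$
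has $\|\phi\|^2\ge c_0^2\alpha/(4|\mathcal I|)$. Since $v\le1$, this function is 1-Lipschitz and bounded by 1.

By (3) and Corollary 7, there is a convex $K$ with $|\mathbb E\phi\mathbf 1_K|\ge\delta_0$, where $\delta_0\in(0,1]$ depends only on $\alpha$. The set $N=I\times K$ has mass at least $\delta_0\min_{I\in\mathcal I}\gamma(I)$, and $|\beta|v=|\mathbb E[\phi\mid K]|\ge\delta_0$. In particular $\beta^2v\ge\delta_0^2$.

Let $g\in\mathcal R(e^*(N)+\delta_0^2/4,N)$. Lemma 1 gives $|b-\beta|\le|\beta|/2$, and hence $e_{\rm switch}-e_{\rm orig}\ge\beta^2v\ge\delta_0^2$. Also $e^*(N)\le\operatorname{Var}(Y\mid N)\le2$. Therefore $MR_j(g)\ge1+\delta_0^2/3$. □

### 7.3 Proof of Theorem 3

Choose an integer $T$ with $\mathbb P(|X_j|>T)\le\alpha/4$. Divide $[-T,T]$ into intervals of equal length $\lambda\le\min\{1/T,\alpha/67\}$. On each interval the Gaussian density varies by a factor at most $e$, so $v\ge\lambda^2/36$.

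Fix one interval $I=[s_0,s_1]$ and put $\phi_i=f(s_i,\cdot)$. By Theorem 6, $\phi_i=g_i-h_i+e_i$, where $g_i,h_i$ are convex and $L(\eta)$-Lipschitz and $\|e_i\|\le\eta$. Let $\Gamma=(g_0,h_0,g_1,h_1)$. For $a\in\lambda^2\mathbb Z^4$, define
$$N_a=\{\Gamma_i\le a_i\text{ for all }i\}\ \setminus\ \Big\{\sum_i\Gamma_i\le\sum_ia_i-4\lambda^2\Big\}.$$
This is a difference of two convex sets. It contains the cell $C_a=\{a_i-\lambda^2<\Gamma_i\le a_i\text{ for all }i\}$. On $N_a$ we have $\Gamma_i\in(a_i-4\lambda^2,a_i]$, so each point belongs to at most $4^4$ of these sets.

Let $c_{-j}\sim\gamma$, let $a(c)$ index its cell, and put $E=e_0^2+e_1^2$. Then
$$\mathbb E_c\,\mathbb E[E\mid N_{a(c)}]\le\sum_a\int_{N_a}E\,d\gamma\le512\eta^2 .$$
Take $\eta$ small in terms of $\alpha$. By Markov's inequality, outside probability $\alpha/4$ both $E(c_{-j})$ and $\mathbb E[E\mid N_{a(c)}]$ are at most $\lambda^4$.

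Each $\Gamma_i$ has variance at most $L(\eta)^2$. So a number of cells depending only on $\alpha$ covers probability $1-\alpha/4$. Discarding those of small mass costs a further $\alpha/4$. For all remaining $c$ with $c_j\in I$, the mass of $N=I\times N_{a(c)}$ is bounded below in terms of $\alpha$.

In $L^2$ of the conditioned measure, $\phi_i$ is within $10\lambda^2$ of $\phi_i(c_{-j})$. Linear interpolation in $x_j$ between $s_0$ and $s_1$ has error at most $\lambda^2/8$, and the tangent approximation has error at most $\lambda^2/2$. Hence $f$ is within $11\lambda^2$ of the tangent model on $N$, which proves the first claim.

It follows that $|\beta-\partial_jf(c)|\le11\lambda^2/\sqrt v\le66\lambda$. If $\delta\le\lambda^4/36$, Lemma 1 gives $|b-\beta|\le\lambda$ throughout the Rashomon set. This proves the second claim. □

### 7.4 Proof of Theorem 4

Here constants may depend on $s$. Let $k=10s$, and take disjoint blocks $x^1,\dots,x^k$ of $n=\lfloor(d-1)/k\rfloor$ coordinates, none containing $x_1$. Let $\pi(u)=u/\max\{|u|,\sqrt n\}$. For a tensor $T$ with independent standard Gaussian entries, put
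$$p_T(x)=T(\pi(x^1),\dots,\pi(x^k)),\qquad f_T=\sin(x_1)\sin(p_T).$$

By a net argument, with probability $1-o(1)$ the form $T$ is at most $C\sqrt n$ on unit vectors. Since $\pi$ is $n^{-1/2}$-Lipschitz, $f_T$ is then $C$-Lipschitz. Since $|\pi(X^i)|\to1$ in probability, $\mathbb E_T\Delta_1(f_T)$ is bounded away from zero. As $\Delta_1\le2$, it follows that $\Delta_1(f_T)$ exceeds a positive constant with probability bounded away from zero.

Put $x_0=1$. For fixed $N$ and $0\le i\le d$, the quantity $\int_Nf_Tx_i\,d\gamma$ is odd in $T$. It is $n^{-k/2}$-Lipschitz in $T$, because $\mathbb E\,\pi\pi^\top\preceq I/n$.

By Haussler (1995), $\mathcal A$ has a $d^{-8s}$-net for the distance $\gamma(N\triangle N')$ with at most $\exp(Cd^s\log d)$ members. Gaussian concentration and a union bound give, with probability $1-o(1)$,
$$\sup_{N\in\mathcal A}\max_i\Big|\int_Nf_Tx_i\,d\gamma\Big|\le d^{-4s}+Cn^{-k/2}\sqrt{d^s\log d}\le2d^{-4s}.$$
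Fix $T$ with all three properties.

Every affine $\ell$ with $\|\ell\|=1$ has $\mathbb P(|\ell|\le t)\le Ct$, so $\int_N\ell^2d\gamma\ge\gamma(N)^3/C$. When $\gamma(N)\ge d^{-s}$, the excess loss of the zero model is therefore
$$\sup_\ell\frac{(\int_Nf_T\ell\,d\gamma)^2}{\gamma(N)\int_N\ell^2d\gamma}\le Cd^{1-4s}\le d^{-s}.$$
Dividing $f_T$ by a constant makes it 1-Lipschitz. □

### 7.5 Proof of Theorem 5

We perturb $\gamma$ in the direction $u$ and transport one carefully chosen measure to both $\gamma$ and its perturbation. The field $S$ is a rescaled Jacobian of the first map.

For laws with finite second moments, let $\mathcal T(\rho,\nu)$ be the maximum of $\mathbb E[B\cdot B']$ over couplings $B\sim\rho$, $B'\sim\nu$. If $\rho$ has a density, Brenier's theorem says that the optimal coupling is unique and that $B'=T(B)$, where $T$ is the gradient of a convex function.

**Lemma 8.** *Let $B$ have a density and a finite second moment. Let $T,T'$ be gradients of convex functions with $T(B)\sim\gamma$ and $T'(B)\sim\nu$. Then $\|T(B)-T'(B)\|^2\le2\,\mathrm{KL}(\nu\,|\,\gamma)$.*

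*Proof.* Assume the right side is finite, and let $\mu_t$ be the law of $(1-t)T(B)+tT'(B)$. The functional $\int\mu\log\mu$ is convex along such curves, called generalized geodesics (Ambrosio et al., 2008, Proposition 9.3.9). Adding half the second moment gives
$$0\le\mathrm{KL}(\mu_t|\gamma)\le t\,\mathrm{KL}(\nu|\gamma)-\tfrac12t(1-t)\|T(B)-T'(B)\|^2 .$$
Divide by $t$ and let $t\to0$. □

The next lemma is a form of the estimate of Kolesnikov (2013).

**Lemma 9.** *Let $B$ have density $\rho$ and a finite second moment. Suppose $\nabla\rho=-\rho V$ in distributions, with $V\in L^2(\rho)$. Let $T$ be the optimal map from $\rho$ to $\gamma$. Then there is a field $S\succeq0$ with $\|S\|\le\|V(B)\|$ and*
$$\mathbb E[\nabla g(T(B))\cdot V(B)]=\langle S,\nabla^2g\rangle\qquad\text{for all }g\in C_c^\infty .$$

*Proof.* Add independent $N(0,tI)$ noise to $B$. The result $B_t$ has a smooth density $e^{-\Phi}$, with $\nabla^2\Phi\preceq I/t$ and $\nabla\Phi(B_t)=\mathbb E[V(B)\mid B_t]$. Let $T_t$ be its optimal map to $\gamma$.

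For a coordinate vector $e$, apply Lemma 8 to $T_t$ and $T_t(\cdot+he)$. Since applying a map cannot increase KL divergence,
$$\|T_t(B_t+he)-T_t(B_t)\|^2\le2\,\mathbb E[\Phi(B_t+he)-\Phi(B_t)-h\,\partial_e\Phi(B_t)] .$$
Here we used $\mathbb E\,\partial_e\Phi(B_t)=0$. Divide by $h^2$. By the reverse Fatou lemma, the limit superior as $h\to0$ is at most $\mathbb E\,\partial_e^2\Phi=\mathbb E(\partial_e\Phi)^2$. Hence $T_t\in W^{1,2}_{\rm loc}$ and $\|DT_t(B_t)\|\le\|V(B)\|$.

Let $S_t(y)=\mathbb E[DT_t(B_t)\mid T_t(B_t)=y]\succeq0$. Integration by parts gives
$$\mathbb E[\nabla g(T_t(B_t))\cdot V(B)]=\langle S_t,\nabla^2g\rangle .$$
As $t\to0$, the couplings $(B,T_t(B_t))$ are asymptotically optimal. By uniqueness they converge in law to $(B,T(B))$. Approximating $V$ in $L^2(\rho)$ by bounded continuous fields shows that the left side converges as required. Take $S$ to be a weak limit point of $S_t$. □

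*Proof of Theorem 5.* Let $\mathcal U$ consist of the finite sums of functions $(\partial_w^2\varphi)/\gamma(x)$, where $w\in\mathbb R^d$, $0\le\varphi\in C_c^\infty$ and $\gamma(x)$ is the density. A function agrees almost everywhere with a convex one exactly when its distributional Hessian is positive semidefinite. So $\mathcal C$ is the dual cone of $\mathcal U$, and by the bipolar theorem $u$ lies in the closure of $\mathcal U$. Property (1) passes to limits by weak compactness. We may therefore assume $u\in\mathcal U$.

For small $\tau>0$, the measure $\nu=(1-\tau u)\gamma$ is a probability measure with $2\,\mathrm{KL}(\nu|\gamma)=(1+o(1))\tau^2\|u\|^2$. Every convex function has no larger mean under $\nu$ than under $\gamma$. By Kantorovich duality, $\mathcal T(\rho,\nu)\le\mathcal T(\rho,\gamma)$ for all $\rho$.

Minimize over probability densities the functional
$$\int\rho\log\rho+\mathcal T(\rho,\gamma)-\mathcal T(\rho,\nu)+\frac{\tau^4}2\int|b|^2\rho(b)\,db .$$
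Its sublevel sets have bounded second moments. On them the $\mathcal T$ terms are weakly continuous, by uniform integrability, and the rest is lower semicontinuous. So a minimizer $\rho$ exists. Let $B\sim\rho$, and let $T,T'$ be the optimal maps to $\gamma,\nu$.

Replace $B$ by $B+tw(B)$ with $w\in C_c^\infty$. Each $\mathcal T$ term is a maximum of affine functions of $t$ over a compact set of couplings, with a unique maximizer at $t=0$. It is thus differentiable there, and minimality gives
$$\mathbb E\operatorname{div}w(B)=\mathbb E[w(B)\cdot V(B)],\qquad V(b)=T(b)-T'(b)+\tau^4b .$$
That is, $\nabla\rho=-\rho V$. Dilating $B$ gives
$$d=\mathcal T(\rho,\gamma)-\mathcal T(\rho,\nu)+\tau^4\|B\|^2,$$
so $\|\tau^4B\|\le\tau^2\sqrt d$. With Lemma 8, this yields $\|V(B)\|\le\tau\|u\|+o(\tau)$.

Let $S_\tau$ be given by Lemma 9. For $g\in C_c^\infty$, Taylor's formula and Lemma 8 give
$$\tau\langle u,g\rangle=\mathbb E[g(T(B))-g(T'(B))]=\langle S_\tau,\nabla^2g\rangle+O(\tau^2).$$
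A weak limit point of $S_\tau/\tau$ satisfies (1), first on $C_c^\infty$ and then on $W^{2,2}$ by density.

For (2), let $h$ be the projection of $F$ onto $\mathcal C$. Then $u=h-F$ satisfies the hypothesis and is orthogonal to $h$. Hence
$$\|u\|^2=-\langle S,\nabla^2F\rangle\le\|u\|\,\|(\nabla^2F)_-\| .\qquad\square$$

### 7.6 Proof of Theorem 6

If the theorem failed, Theorem 5 would produce a positive semidefinite field that nearly annihilates all Hessians on average. We show by induction on the degree that such a field nearly annihilates every polynomial Jacobian in mean trace norm. This gives a contradiction.

**Notation.** Write $|M|_p$ for the Schatten norm and $\operatorname{abs}(M)=(M^\top M)^{1/2}$. A *contraction* has $|M|_\infty\le1$. For $S\succeq0$,
$$\operatorname{tr}(S\operatorname{abs}(M))\le|MS|_1 . \tag{4}$$
When a matrix-valued map is differentiated, we regard it as vector-valued.

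A positive semidefinite matrix is *dyadic* if its nonzero eigenvalues are integer powers of two. The *rounding* of a positive semidefinite matrix rounds each nonzero eigenvalue up to such a power.

A *flattening* of an array is a matrix obtained by dividing its indices into row and column indices. For example, $|A|_{\alpha|ik}$ is the operator norm of the flattening with rows $\alpha$ and columns $(i,k)$. Constants $C$ may depend on degrees and on assumed bounds, but never on dimensions.

Call a field $S\succeq0$ *$\zeta$-balanced* if $\|S\|\le4$ and
$$|\langle S,\nabla^2g\rangle|\le\zeta\|g\|\qquad\text{for all }g\in W^{2,2}.$$

**Lemma 10.** *Let $S,R\succeq0$ be random matrices with $\|S\|,\|R\|\le C$, where $R=\sum_rr\Pi_r$ is dyadic with spectral projections $\Pi_r$ of rank $n_r$. Suppose $M_r=\Pi_rM_r$ and*
$$\mathbb E\big[\,|M_r|_8^8\mid R\,\big]\le Cr^8n_r\qquad(r\in2^{\mathbb Z}). \tag{5}$$
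*Then $\sum_r\mathbb E|\operatorname{tr}(M_rS)|\le C\langle S,R\rangle^{1/2}$. No independence is required.*

*Proof.* Put $Z_r=M_r^\top M_r/r$. We have $|\operatorname{tr}(M_rS)|\le|\Pi_rS^{1/2}|_2|M_rS^{1/2}|_2$. By Cauchy–Schwarz, the sum is at most $\langle S,R\rangle^{1/2}\langle S,\sum_rZ_r\rangle^{1/2}$.

Let $w_r=r\sqrt{n_r}$. Since $Z_r$ has rank at most $n_r$, Hölder's inequality gives $\operatorname{tr}(Z_rZ_t)\le n_r^{1/2}|Z_r|_4|Z_t|_4$. For $t\le r$, it follows that
$$\mathbb E[\operatorname{tr}(Z_rZ_t)\mid R]\le C(t/r)^{1/2}w_r^{3/2}w_t^{1/2}\le C(t/r)^{1/2}(w_r^2+w_t^2).$$
Summing the geometric series gives $\|\sum_rZ_r\|\le C\|R\|$. □

**Lemma 11.** *Let $M_{ij}=\sum_kB_{ijk}z_k$ or $M_{ij}=\sum_{k,l}B_{ijkl}z_kz'_l$, with $z,z'$ independent standard Gaussian vectors. Suppose $i$ takes $n$ values and every flattening of $B$ that separates $i$ from $j$ has operator norm at most $r$. Then $\mathbb E|M|_8^8\le Cr^8n$.*

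*Proof.* The noncommutative Khintchine inequality (Lust-Piquard, 1986), applied once or twice (Haagerup and Pisier, 1993), bounds $(\mathbb E|M|_8^8)^{1/8}$ by a constant times the largest Schatten 8-norm of these flattenings. The flattening with row index $i$ alone shows that their common squared Frobenius norm is at most $r^2n$. Now use $|\cdot|_8^8\le|\cdot|_\infty^6|\cdot|_2^2$. □

For the next lemma, let $x,z,z'$ be independent standard Gaussian vectors in $\mathbb R^d$. Put
$$y=(x+z+z')/\sqrt3,\qquad \mathsf D=D_x+D_z+D_{z'} ,$$
and evaluate $S$ at $y$. In orthonormal coordinates $(y,y^\perp)$ we have $\mathsf D=\sqrt3D_y$. If $S$ is $\zeta$-balanced, so is $S(y)\oplus0$ on $\mathbb R^{3d}$, as one sees by averaging test functions over $y^\perp$.

**Lemma 12.** *Let $S$ be $\zeta$-balanced, and let $Q$ be a fixed dyadic $m\times m$ matrix with $|Q|_2\le C$. Let $\Omega$ be a field of $m\times d$ contractions, and $\mu$ a signed measure on $[-\frac12,\frac12]$ of total variation at most 1. Put*
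$$U=\int P_\rho\Omega(x)\,d\mu(\rho),\qquad G=QUz,\qquad\theta=\mathbb E|\mathsf D(QU)\,S|_1+\mathbb E|\mathsf D(\mathsf DG)\,S|_1 .$$
*Then $\mathbb E|\mathsf DG\,S|_1\le C(\zeta^{1/2}+\theta^{1/4})$.*

*Proof.* The matrix $U$ is a contraction. Let $A_{\alpha ik}=\partial_iU_{\alpha k}$. We have
$$\partial_iP_\rho\Omega(x)=\frac{\rho}{\sqrt{1-\rho^2}}\int w_i\,\Omega(\rho x+\sqrt{1-\rho^2}\,w)\,d\gamma(w).$$
Bessel's inequality therefore gives
$$|A|_{\alpha|ik}\le1,\qquad|A|_{k|\alpha i}\le1. \tag{6}$$
Passing from $\Omega$ to $U$ multiplies chaos $a$ by a number of size at most $2^{-a}$. So the first two derivatives of $QU$ and $G$ have $L^2$ norm at most $C$, and $\theta\le C$.

Let $J=\mathsf D(Uz)$, so that $J_{\alpha i}=U_{\alpha i}+\sum_kA_{\alpha ik}z_k$. Define $J'$ in the same way from $z'$. Test the balance condition on $g=z^\top U^\top QUz'$, which has $\|g\|\le|Q|_2$. The product rule and the symmetry between $z$ and $z'$ give
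$$\big|\langle S,J^\top QJ'\rangle+\langle S,N\rangle\big|\le C\zeta,\qquad N=\sum_\alpha(Uz')_\alpha\,\mathsf D^2G_\alpha . \tag{7}$$

*Step 1: the term $N$.* Condition on $(x,z)$. Then $N=\sum_lz'_lN_l$ with $N_l$ symmetric. Since $U$ is a contraction,
$$\sum_lN_l^2\preceq\sum_\alpha(\mathsf D^2G_\alpha)^2=\operatorname{abs}(\mathsf D(\mathsf DG))^2 .$$
Let $\sum_rr\Pi_r$ be the rounding of $\operatorname{abs}(\mathsf D(\mathsf DG))$. The projections $\Pi_{\le r}$ and $\Pi_{<r}$ are understood to include its kernel, on which $N$ vanishes. Then
$$N=\sum_r(\Pi_rN\Pi_{\le r}+\Pi_{<r}N\Pi_r).$$
Both flattenings of each block have norm at most $r$. Transpose the blocks of the second kind, and apply Lemma 11, Lemma 10 and (4). This gives $|\langle S,N\rangle|\le C\theta^{1/2}$.

*Step 2: splitting $J$.* From now on condition on $x$, and let $R=\sum_rr\Pi_r$ be the rounding of $\operatorname{abs}(\mathsf D(QU))$. Then $\langle S,R\rangle\le2\theta$. Use eigenbases of $Q$ and $R$, with eigenvalues $q_\alpha$ and $r_i$. By definition,
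$$\Big(\sum_{\alpha,k}q_\alpha^2A_{\alpha ik}A_{\alpha jk}\Big)_{ij}\preceq R^2 . \tag{8}$$

Let $J_\circ$ keep the entries of $J$ with $r_i\le q_\alpha$ and set the others to zero. Define $J'_\circ$ likewise, and put $Q_{<r}=Q\mathbf 1_{Q<r}$. Sorting the remaining terms by $\max\{r_i,r_j\}$ gives
$$J^\top QJ'=J_\circ^\top QJ_\circ'+\sum_r\big(\Pi_rJ^\top Q_{<r}J'\Pi_{\le r}+\Pi_{<r}J^\top Q_{<r}J'\Pi_r\big). \tag{9}$$

We check (5) for the blocks of the first kind. The transposes of the others have the same form. Restrict $i,j$ to $r_i,r_j\le r$, and put $B_{\alpha ik}=q_\alpha\mathbf 1_{q_\alpha<r}A_{\alpha ik}$. By (6) and (8), all three flattenings of $B$ have norm at most $r$.

The part of the block that is bilinear in $(z,z')$ has coefficients
$$\sum_\alpha B_{\alpha ik}A_{\alpha jl}=\sum_\alpha A_{\alpha ik}B_{\alpha jl}.$$
Each of its four flattenings is a composition of flattenings of $A$ and $B$, tensored with identities:

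| Flattening | Bound on the operator norm |
|---|---|
| $ik\mid jl$ | $\lvert B\rvert_{ik\mid\alpha}\,\lvert A\rvert_{\alpha\mid jl}$ |
| $i\mid kjl$ | $\lvert B\rvert_{i\mid\alpha k}\,\lvert A\rvert_{\alpha\mid jl}$ |
| $il\mid kj$ | $\lvert A\rvert_{l\mid\alpha j}\,\lvert B\rvert_{\alpha i\mid k}$ |
| $ikl\mid j$ | $\lvert A\rvert_{ik\mid\alpha}\,\lvert B\rvert_{\alpha l\mid j}$ |

Each bound is at most $r$. The parts linear in $z$ or $z'$ arise from $B$ by applying the contraction $U^\top$ to the index $\alpha$, so their flattenings also have norm at most $r$. The constant part has norm at most $r$ and rank at most $n_r$.

Lemma 11 now gives (5). By Lemma 10, (7), (9) and Step 1,
$$\langle S,J_\circ^\top QJ_\circ'\rangle\le C(\zeta+\theta^{1/2}). \tag{10}$$

*Step 3: replacing $J'_\circ$ by $J_\circ$.* The vector $w=(z-z')/2$ has law $N(0,I/2)$ and is independent of $(x,z+z')$, which determines $S$. Let $\Lambda(z)$ be the part of $J_\circ$ that is linear in $z$. Averaging over $w$ and using (8),
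$$\mathbb E_w\big[J_\circ^\top Q(J_\circ-J'_\circ)\big]=\mathbb E_z[\Lambda^\top Q\Lambda]\preceq\sum_{q\in2^{\mathbb Z}}q^{-1}R^2\Pi_{\le q}\preceq2R .$$
With (10), this gives $\|Q^{1/2}J_\circ S^{1/2}\|^2\le C(\zeta+\theta^{1/2})$.

*Step 4: conclusion.* We have $\mathsf DG=QJ_\circ+\sum_rQ_{<r}J\Pi_r$. Hölder's inequality gives
$$|QJ_\circ S|_1\le|Q|_2^{1/2}\,|Q^{1/2}J_\circ S^{1/2}|_2\,|S|_2^{1/2}.$$
By Step 3, its mean is at most $C(\zeta^{1/2}+\theta^{1/4})$.

For the other part, trace duality provides a random contraction $V$ with
$$\Big|\sum_rQ_{<r}J\Pi_rS\Big|_1=\sum_r\operatorname{tr}(M_rS),\qquad M_r=\Pi_rJ^\top Q_{<r}V.$$
Since $|M_r|_8\le|\Pi_rJ^\top Q_{<r}|_8$, the bounds on $B$ and Lemma 11 give (5). Lemma 10 bounds the mean by $C\theta^{1/2}$. □

**Lemma 13.** *Let $S\succeq0$ have $\|S\|\le4$. Let $F$ be a vector-valued element of chaos $a\ge1$ with $\|F\|\le C$, and let $Q$ be the rounding of $(\operatorname{Cov}F)^{1/2}$. Let $\Psi$ list all partial derivatives of $F$ of orders $1,\dots,a-1$. For every $t\in2^{\mathbb Z}$,*
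$$\mathbb E|DF\,S|_1\le\frac2t\,\mathbb E|Q\,DF|_1+C\sqrt t+C\big(\mathbb E|D\Psi\,S|_1\big)^{1/2}.$$

*Proof.* Put $M=DF$, $M_\lambda=\mathbf 1_{Q<\lambda}M$ and $R=\operatorname{abs}(D\Psi)$. Let $H_\lambda$ be the projection of $M_\lambda^\top M_\lambda$ onto chaos $2a-2$. The Wick product formula reads
$$H_\lambda=\sum_{k=0}^{a-1}\frac{(-1)^k}{k!}\sum_{I\in[d]^k}(\partial_IM_\lambda)^\top\partial_IM_\lambda .$$
It can be checked on the generating functions $e^{w\cdot x-|w|^2/2}$. Since derivatives commute, it implies
$$M_\lambda^\top M_\lambda\preceq\operatorname{abs}(H_\lambda)+R^2 . \tag{11}$$

Work in an eigenbasis of $\operatorname{Cov}F$, and let $f_\alpha$ be the symmetric coefficient tensor of $F_\alpha$. These tensors are orthogonal and have norms at most $Cq_\alpha$. Up to a constant, the coefficient tensor of $H_\lambda$ is a partial symmetrization of $\sum_{q_\alpha<\lambda}f_\alpha\otimes f_\alpha$. Hence
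$$\|H_\lambda\|^2\le C\sum_{q_\alpha<\lambda}q_\alpha^4 . \tag{12}$$

Let $\hat S=\sum_ss\Pi_s$ be the rounding of $S$, with ranks $n_s$. Then $|MS|_1\le|M\hat S|_1$, and
$$M\hat S=\sum_{k\ge0}\frac{2^{-k}}t\sum_s\mathbf 1_{Q=2^kts}\,(QM)\,\Pi_s+\sum_ssM_{ts}\Pi_s .$$
For each $k$, the inner sum is a block-diagonal compression of $QM$. The first part therefore has trace norm at most $2|QM|_1/t$.

By (11), the second part has trace norm at most
$$\sum_ss\,|\operatorname{abs}(H_{ts})^{1/2}\Pi_s|_1+\sum_ss\,|R\Pi_s|_1 .$$
Each term of the first sum is at most $(|H_{ts}|_2^2/s^2)^{1/4}(s^2n_s)^{3/4}$. By (12), $\sum_s\|H_{ts}\|^2/s^2\le Ct^2$. Hölder's inequality bounds the mean of this sum by $C\sqrt t$.

Each term of the second sum equals $\operatorname{tr}(s\Pi_sV_sR)$ for a contraction $V_s$. Lemma 10, with $\hat S$ as the dyadic matrix, bounds its mean by $C\langle R,\hat S\rangle^{1/2}$. Now use $\hat S\preceq2S$ and (4). □

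**Lemma 14.** *Let $S_n$ be $\zeta_n$-balanced with $\zeta_n\to0$. Let $\Phi_n$ be vector-valued polynomials of degree at most $a$ with $\sup_n\|\Phi_n\|<\infty$. The input and output dimensions may depend on $n$. Then $\mathbb E|D\Phi_n\,S_n|_1\to0$.*

*Proof.* We use induction on $a$, for all such sequences at once, and suppress $n$. The case $a=0$ is trivial. By the induction hypothesis, we may assume that $\Phi$ lies in chaos $a$.

Choose a field $V$ of contractions with $\mathbb E|D\Phi\,S|_1=\langle VS,D\Phi\rangle$. Define $F$ in chaos $a$ by
$$\langle F,\Theta\rangle=\langle VS,D\Theta\rangle\qquad\text{for all }\Theta\text{ in chaos }a. \tag{13}$$
Then $\|F\|\le4\sqrt a$, and it suffices to prove $\|F\|\to0$.

Let $Q$ be the rounding of $(\operatorname{Cov}F)^{1/2}$. Choose a field $\Omega$ of contractions with $\mathbb E|Q\,DF|_1=\langle\Omega,Q\,DF\rangle$. Let $\Omega_*$ be its component in chaos $a-1$, and put $G_*=Q\Omega_*(x)z$. We claim that
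$$\mathbb E|\mathsf DG_*\,S|_1\to0 . \tag{14}$$

The field $\Omega_*$ need not be bounded. We approximate it by a device from the proof of the logarithmic K-convexity bound (Pisier, 1989). Fix an integer $b\ge a$ and put $K=(2b^2)^{a-1}$. By Markov's inequality for derivatives, the coefficient of $\rho^{a-1}$ in a polynomial of degree at most $b$ is bounded by $K$ times its maximum modulus on $[-\frac12,\frac12]$. The Hahn–Banach theorem gives a signed measure $\mu$ on this interval, of total variation at most 1, with
$$\int\rho^k\,d\mu=K^{-1}\mathbf 1_{k=a-1}\qquad(0\le k\le b).$$
Its higher moments are at most $2^{-k}$ in size.

With $U$ and $G$ as in Lemma 12, the differences $QU-Q\Omega_*/K$ and $G-G_*/K$ thus have $W^{2,2}$ norm at most $Cb2^{-b}$. Both $Q\Omega_*(x)$ and $\mathsf DG_*$ are polynomials of degree at most $a-1$ with bounded norm. The induction hypothesis, applied to $S\oplus0$, gives $\limsup_n\theta\le Cb2^{-b}$. By Lemma 12,
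$$\limsup_n\mathbb E|\mathsf DG_*\,S|_1\le CK(b2^{-b})^{1/4}.$$
Letting $b\to\infty$ proves (14).

The function $\Theta=\mathbb E[G_*\mid y]$ lies in chaos $a$. By (13) and (14),
$$\langle F,\Theta\rangle=3^{-1/2}\langle VS,\mathsf DG_*\rangle\to0 .$$
On the other hand, integrate by parts in $z$ and use that $x$ and $y$ have correlation $3^{-1/2}$. Since $DF$ lies in chaos $a-1$,
$$\langle F,\Theta\rangle=3^{-1/2}\langle DF(y),Q\Omega_*(x)\rangle=3^{-a/2}\,\mathbb E|Q\,DF|_1 .$$
Hence $\mathbb E|Q\,DF|_1\to0$.

Finally, (13) gives $\|F\|^2\le\mathbb E|DF\,S|_1$. Apply Lemma 13, and apply the induction hypothesis to $\Psi$. We obtain $\limsup_n\|F\|^2\le C\sqrt t$ for every $t\in2^{\mathbb Z}$. □

*Proof of Theorem 6.* We first obtain $L^2$ bounds. Let
$$\mathcal D_n=\{g-h:\ g,h\in\mathcal C,\ \|g\|,\|h\|\le n\}.$$
Fix $k$ and $\eta$. Suppose that for every $n$, in some dimension, there is a polynomial $p$ of degree at most $k$ with $\|p\|\le1$ and distance at least $\eta$ from $\mathcal D_n$. Separation gives a unit vector $u$ with
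$$\langle u,p\rangle\ge\eta,\qquad|\langle u,h\rangle|\le\|h\|/n\quad\text{for all }h\in\mathcal C .$$

Let $e_\pm$ be the projections of $\mp u$ onto $\mathcal C$. Then $\|e_\pm\|^2=\mp\langle u,e_\pm\rangle$, so $\|e_\pm\|\le1/n$. The functions $e_\pm\pm u$ satisfy the hypothesis of Theorem 5. Let $S_\pm$ represent them as in (1).

The sum $S=S_++S_-$ represents $e_++e_-$, so it is $(2/n)$-balanced. Since $0\preceq S_+\preceq S$, inequality (4) gives
$$\eta\le\tfrac1n+\langle S_+,\nabla^2p\rangle\le\tfrac1n+\langle S,\operatorname{abs}(\nabla^2p)\rangle\le\tfrac1n+\mathbb E|\nabla^2p\,S|_1 .$$
The right side tends to zero by Lemma 14 with $\Phi=\nabla p$, a contradiction. So some $n=n(k,\eta)$ works in all dimensions.

To obtain Lipschitz bounds, apply this conclusion, after rescaling, to $P_{1/4}^{-1}p$, whose norm is at most $4^k$. Then apply $P_{1/4}$, which preserves convexity and does not increase the error. By hypercontractivity, the two resulting convex functions have gradients bounded in $L^4$ in terms of $k$ and $\eta$.

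For either function $g$, put $g_L(x)=\inf_w\{g(w)+L|x-w|\}$. For large $L$ it is convex and $L$-Lipschitz, and it equals $g$ wherever $|\nabla g|\le L$. The Poincaré inequality gives
$$\operatorname{Var}(g-g_L)\le4\,\mathbb E\big[|\nabla g|^2\mathbf 1_{|\nabla g|>L}\big]\le4\,\mathbb E|\nabla g|^4/L^2 .$$
Taking $L$ large, adding constants and adjusting $\eta$ proves the claim for polynomials. For 1-Lipschitz $f$, apply it to $f_{\le k}-\mathbb Ef$ and use (3). □

### 7.7 Proof of Corollary 7

By Theorem 6, there are convex $L$-Lipschitz $g,h$ with $\|\phi_{\le k}-(g-h)\|\le\eta^2/2$, where $L$ depends only on $k$ and $\eta$. Then $\langle\phi,g-h\rangle\ge\eta^2/2$ and $|\mathbb Eg-\mathbb Eh|\le2$.

Let $\omega$ be the supremum of $|\mathbb E\,\phi\mathbf 1_K|$ over convex sets $K$, including the whole space. Sublevel sets of $g$ are convex, and each tail of $g-\mathbb Eg$ beyond $t$ has mass at most $e^{-t^2/(2L^2)}$. The layer-cake formula and Cauchy–Schwarz give
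$$|\langle\phi,g-\mathbb Eg\rangle|\le2\int_0^\infty\min\{2\omega,\ e^{-t^2/(4L^2)}\}\,dt .$$
The same holds for $h$. Therefore
$$\eta^2/2\le2\omega+4\int_0^\infty\min\{2\omega,\ e^{-t^2/(4L^2)}\}\,dt .$$
The right side tends to zero as $\omega\to0$. So $\omega$ is bounded below by a positive number depending only on $k$ and $\eta$, and we take $\delta$ to be half of that number. □
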